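\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{E}

\title{Strong uniform consistency at the optimal rate for the interaction
function of a Gibbs point process observed with missing, displaced and
spurious points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the interaction function of a finite-range Gibbs point process from
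one degraded realization in a cube of side $2n$. Points are missed at random, the
others are displaced by errors of known law and ordinary smoothness $\nu\ge0$, and
Poisson clutter is added. For an $s$-smooth interaction function, an explicit
kernel estimator converges uniformly and almost surely at the rate
$(\log n/n^d)^{s/(2s+4\nu+1)}$. No mixing, stationarity or uniqueness of the Gibbs
measure is required. The rate is minimax when $s>2\nu$. For a finite positive pair
potential it is also attained when the detection probability and the clutter
intensity are unknown.
\end{abstract}

\noindent\textbf{Keywords:} pairwise interaction point process, Papangelou
conditional intensity, thinning, location error, clutter, deconvolution kernel,
strong uniform consistency, minimax rate.

\section{Introduction}

The interaction function $\Phi=e^{-\gamma}$ of a Gibbs point process with pair
potential $\gamma$ describes how a point affects the chance of finding another
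one at a given distance. Recorded patterns are seldom exact. Trees in an aerial
image or molecules under a microscope may be overlooked or misplaced, and some
recorded points are artefacts (Lund and Rudemo \cite{LR}, Guttorp et al.\
\cite{Gu}). Each of these defects distorts the apparent interaction.

For exact data, Morsli \cite{Mo} estimated $\Phi$ by a ratio whose numerator is a
kernel-weighted count of isolated pairs. The main theorem of that paper
(Theorem~3) bounds the uniform error of this numerator, under moment and
dependence conditions. Its best almost sure rate, for smoothness $s$ and bandwidth
$b_n$, is
\begin{equation}\label{old}
 \frac{(\log n)^{1/2}}{b_n\,n^{d/2}}+b_n^s .
\end{equation}

We extend this theorem to degraded data and sharpen it. Each point is detected
with probability $p$, the detected points are displaced by independent errors
whose characteristic function decays like $|\xi|^{-\nu}$, and clutter of intensity
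$\kappa$ is superposed. We estimate $\Phi$ uniformly, at any activity, with almost
sure error of order
\begin{equation}\label{new}
 \mathcal R_n=\frac{(\log n)^{1/2}}{b_n^{2\nu+1/2}\,n^{d/2}}+b_n^s .
\end{equation}
Without displacement we have $\nu=0$. The optimized rate is then
$(\log n/n^d)^{s/(2s+1)}$ for every $p>0$ and $\kappa\ge0$, whereas \eqref{old}
gives $(\log n/n^d)^{s/(2s+2)}$ for exact data. We also show that $p$ and $\kappa$
need not be known for the potentials considered in \cite{Mo}, and that
\eqref{new} yields the minimax rate when $s>2\nu$.

Non-parametric estimation of $\Phi$ goes back to Diggle et al.\ \cite{DGS}.
Ba et al.\ \cite{Ba} proved consistency and asymptotic normality of a series
estimator based on the pseudolikelihood. These works use exact data. The
pseudolikelihood does not carry over to our setting, because the degraded process
has no explicit conditional intensity. For degraded patterns there is the Bayesian
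analysis of Lund et al.\ \cite{LPR}, and there are results on the intensity of a
Poisson process (Kroll \cite{Kr}, Collins et al.\ \cite{Co}). We know of no earlier
consistency result for $\Phi$ in this observation model.

Several ingredients are borrowed. The use of isolated points and pairs is due to
Coeurjolly and Morsli \cite{CM} and to Morsli \cite{Mo}. Goel et al.\ \cite{GKK}
learn Ising models from corrupted samples by correcting a product statistic one
factor at a time, and we do the same in the continuum. Deconvolution kernels are
classical (Stefanski and Carroll \cite{SC}, Fan \cite{Fa}). Replacing mixing by
conditional centring follows Besag \cite{Be} and Jensen and K\"unsch \cite{JK}.

Section \ref{s2} describes the model and Section \ref{s3} gives examples. The
estimators and the three theorems are in Section \ref{s4}. The theorems are proved
in Sections \ref{s5}, \ref{s6} and \ref{s7}.

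\section{Basic notation and definitions}\label{s2}

We write $B_\varrho$ for the closed ball of radius $\varrho$ about the origin,
$\sigma_d$ for the area of the unit sphere, $y^{(1)}$ for the first coordinate of
$y$, and $\jp y=1+|y|$. The $L^m$ norm of a function or of a random variable is
$\|\cdot\|_m$. A sum $\sum^{\neq}$ runs over ordered tuples of distinct points.
Smooth means $C^\infty$. The constants $C$ and $c$ do not depend on $n$ and may
change from line to line.

Let $\bX$ be a point process on $\R^d$ with Papangelou conditional intensity
$\lambda$. It satisfies the iterated Georgii--Nguyen--Zessin (GNZ) formula: for
$F\ge0$,
\begin{equation}\label{gnz}
 \E\sum^{\neq}_{\bx=(x_1,\dots,x_k)\in\bX^k}F(\bx,\bX\setminus\bx)
 =\int\E\big[F(\bx,\bX)\lambda(\bx,\bX)\big]\dd\bx ,
\end{equation}
where $\lambda(\bx,\omega)=\prod_i\lambda(x_i,\omega\cup\{x_1,\dots,x_{i-1}\})$.
For a Poisson process this is the Mecke formula.

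\medskip\noindent\textbf{Condition $G$:}
The function $\lambda(u,\omega)$ is bounded by $\bar\beta$ and depends on $\omega$
only through $\omega\cap(u+B_R)$, with $R$ known. Moreover
$\lambda(u,\emptyset)=\beta>0$ and $\lambda(u,\{x\})=\beta\Phi(|u-x|)$.

\medskip\noindent\textbf{Condition $P$:}
We have $\lambda(u,\omega)=\beta\prod_{x\in\omega}\Phi(|u-x|)$ with $\beta>0$,
$0<\Phi\le1$, $\Phi<1$ on $(0,R)$ and $\Phi=1$ on $(R,\infty)$.

\medskip
Condition $P$ is the model of \cite[Section 2]{Mo}, and it implies Condition $G$.
We use two known facts about the conditional law of $\bX\cap O$ given
$\bX\setminus O$, for a bounded Borel set $O$, under Condition $G$.
\begin{itemize}
\item[(a)] Its density with respect to the unit rate Poisson process is
proportional to $\lambda(\cdot,\bX\setminus O)$ \cite{NZ}. Hence it satisfies
\eqref{gnz} inside $O$, it depends only on the points within distance $R$ of $O$,
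and it gives the empty configuration a probability of at least
$e^{-\bar\beta|O|}$.
\item[(b)] It is stochastically dominated by the Poisson process of intensity
$\bar\beta$ \cite{GK}. The same is then true of $\bX$.
\end{itemize}

Let $\Pi$ be an independent Poisson process of intensity $\kappa/p$, where
$0<p\le1$ and $\kappa\ge0$, and put $\bZ=\bX\cup\Pi$. Each $x\in\bZ$ receives a
Bernoulli$(p)$ variable $\iota_x$ and an error $e_x$ of law $q$, all independent.
The degraded process is
\[
 \bY=\{y_x:\ x\in\bZ,\ \iota_x=1\},\qquad y_x=x+e_x .
\]
The points that come from $\Pi$ form Poisson clutter of intensity $\kappa$. We
observe only the unlabelled set $\bY\cap W_n$, where $W_n=[-n,n]^d$. In the proofs,
the \emph{mark} of $x\in\bZ$ consists of $\iota_x$, $e_x$ and the label $\bX$ or
$\Pi$.

\medskip\noindent\textbf{Condition $N(\nu)$:}
The law $q$ is known. Its characteristic function
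$\varphi(\xi)=\int e^{i\xi\cdot x}q(\mathrm dx)$ is smooth and has no zero, and
$|\partial^\alpha(1/\varphi)(\xi)|\le C_\alpha\jp\xi^{\nu-|\alpha|}$ for every
multi-index $\alpha$.

\medskip
Under this condition $q$ has all moments. For a Schwartz function $G$ on
$(\R^d)^k$, let $DG$ be the Schwartz function with Fourier transform
$\widehat G(\xi_1,\dots,\xi_k)/\prod_i\varphi(\xi_i)$, where
$\widehat G(\xi)=\int e^{-i\xi\cdot\bx}G(\bx)\dd\bx$. Then
\begin{equation}\label{dec}
 \int DG(x_1+e_1,\dots,x_k+e_k)\,q(\mathrm de_1)\cdots q(\mathrm de_k)
 =G(x_1,\dots,x_k).
\end{equation}

\section{Examples of conditional intensities and error laws}\label{s3}

\begin{enumerate}
\item The Strauss and piecewise Strauss processes with interaction parameters in
$(0,1)$ satisfy Condition $P$, whatever their activity.
\item Condition $G$ also covers all non-negative pair potentials of finite range,
finite-range potentials that have a hard core and are bounded below, and models
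with many-body terms such as the triplets and area-interaction processes. In the
last case $\Phi$ is the two-body term.
\item The absence of displacement, $q=\delta_0$, satisfies Condition $N(0)$.
\item For $\Sigma$ positive definite and $\nu>0$, the law with
$\varphi(\xi)=(1+\xi^\top\Sigma\xi)^{-\nu/2}$ satisfies Condition $N(\nu)$. This
family contains the symmetric Laplace law ($\nu=2$) and the densities proportional
to $e^{-c|x|}$ ($\nu=d+1$).
\end{enumerate}

\section{Main results}\label{s4}

Fix $I=[r_1,r_2]$ with $0<r_1<r_2\le R$, a neighbourhood $I'$ of $I$ in
$(0,\infty)$, and $s>0$. Let $s_0$ be the largest integer smaller than $s$.

\medskip\noindent\textbf{Condition $H(s,L)$:}
On $I'$ the derivative $\Phi^{(s_0)}$ exists and is H\"older continuous with
exponent $s-s_0$ and constant $L$.

\medskip\noindent\textbf{Condition $K(s)$:}
The kernel $K$ is smooth and supported in $[-1,1]$, with $\int K=1$ and
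$\int u^jK(u)\dd u=0$ for $1\le j\le s_0$. The bandwidths satisfy $b_n\to0$ and
$b_n\ge n^{-d+\epsilon}$ for some $\epsilon>0$.

\medskip
For a configuration $\omega$, a function $a$ on $\R^d$ and a function $G$ on
$(\R^d)^k$, put
\[
 S(a,G;\omega)=\sum^{\neq}_{x_1,\dots,x_k\in\omega}G(x_1,\dots,x_k)
 \prod_{x\in\omega\setminus\{x_1,\dots,x_k\}}\big(1-a(x)\big).
\]
For $k=0$ we take $G=DG=1$, so that only the product remains. Let
$\Gamma_n=10R\,\Z^d\cap W_{n/2}$ and let $N_n\asymp n^d$ be its cardinality. For a
trial value $\tau$ of $1/p$, define
\[
 T_n(a,G;\tau)=\frac1{N_n}\sum_{z\in\Gamma_n}
 S\big(\tau Da,\ \tau^kDG;\ (\bY\cap W_n)-z\big).
\]

Write $B=B_{4R}$. Choose a smooth function $0\le a_0\le1$, supported in $B$ and
equal to $1$ on $B_{3R}$, and a smooth probability density $\eta$ supported in
$B_{R/2}$. For $n$ so large that $b_n\le\min(1,r_1/2)$, and for $r\in I$, set
\[
 G_r(x_1,x_2)=\frac{\eta(x_1)}{\sigma_d\,b_n|x_2-x_1|^{d-1}}\,
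 K\Big(\frac{|x_2-x_1|-r}{b_n}\Big).
\]
This function is smooth and supported in $B_{2R}^2$. Our estimator is
\begin{equation}\label{est}
 \widehat\Phi_n(r)=1+\frac{\theta_n(G_r)-\theta_n(\eta)^2}{\widehat\beta_n^{\,2}},
 \qquad\text{where}\quad
 \theta_n(G)=\frac{T_n(a_0,G;\widehat\tau_n)}{T_n(a_0,1;\widehat\tau_n)} .
\end{equation}
A ratio with zero denominator is read as $0$. When $p$ and $\kappa$ are known we
take
\begin{equation}\label{known}
 \widehat\tau_n=1/p,\qquad \widehat\beta_n=\theta_n(\eta)-\kappa/p .
\end{equation}
For exact data only isolated pairs contribute to $T_n(a_0,G_r;1)$, as in
\cite{Mo}. For degraded data isolation cannot be observed, and a product with
factors of either sign serves as an unbiased substitute.

\begin{theorem}\label{t1}
Assume Conditions $G$, $N(\nu)$, $H(s,L)$ and $K(s)$, and use \eqref{known}. For
every $A>0$ there are $C$ and $n_0$ such that, with $\mathcal R_n$ as in
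\eqref{new},
\[
 \P\Big(\sup_{r\in I}|\widehat\Phi_n(r)-\Phi(r)|>C\mathcal R_n\Big)\le n^{-A}
 \qquad(n\ge n_0).
\]
They depend on the law of $\bX$ only through $R,\beta,\bar\beta,s,L$. In
particular $\sup_I|\widehat\Phi_n-\Phi|=\mathcal O_{a.s.}(\mathcal R_n)$. For
$b_n=(\log n/n^d)^{1/(2s+4\nu+1)}$ this rate is
\[
 \mathcal R_n^\star=(\log n/n^d)^{s/(2s+4\nu+1)} .
\]
\end{theorem}

If $\Phi>0$ on $I$, the same rate follows for the potential $\gamma=-\log\Phi$.

Now suppose that $p$ and $\kappa$ are unknown, apart from a bound $p\ge p_0>0$.
Among the smooth real functions supported in $B$ and equal to $1$ on a
neighbourhood of $B_R$, choose a countable set $\mathcal A$ that is dense for the
uniform norm. List as $(a_j,\eta_j)_{j\ge1}$ all pairs $(a,i^d\eta(i\,\cdot))$
with $a\in\mathcal A$, $i\ge1$ an integer, and $a=1$ on $B_{R+R/i}$. Put
$\delta_n=n^{-d/2}\log n$ and
\begin{align*}
 \Delta_{jl}(\tau)&=T_n(a_j,\eta_j;\tau)\,T_n(a_l,1;\tau)
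 -T_n(a_l,\eta_l;\tau)\,T_n(a_j,1;\tau),\\
 \mathcal C_J&=\{\tau\in[1,1/p_0]:\ |\Delta_{jl}(\tau)|\le\delta_n
 \text{ for all }j,l\le J\}.
\end{align*}
The sets $\mathcal C_J$ are closed and decreasing, and $\mathcal C_1=[1,1/p_0]$.
Let $J_n$ be the largest $J\le n$ with $\mathcal C_J\ne\emptyset$. Choose a smooth
probability density $w$ supported in $\{x\in B_R:x^{(1)}>R/2\}$, and let
\[
 G^{(2)}=\eta(x_1)w(x_2-x_1),\qquad G^{(3)}=\eta(x_1)w(x_2-x_1)w(x_1-x_3).
\]
In place of \eqref{known} we take
\begin{equation}\label{unknown}
 \widehat\tau_n=\min\mathcal C_{J_n},\qquad
 \widehat\beta_n=\frac{\big(\theta_n(G^{(2)})-\theta_n(\eta)^2\big)^2}
 {\theta_n(G^{(3)})-2\theta_n(\eta)\theta_n(G^{(2)})+\theta_n(\eta)^3}.
\end{equation}

\begin{theorem}\label{t2}
Assume Conditions $P$, $N(\nu)$, $H(s,L)$ and $K(s)$, with
$b_n=\mathcal O(1/\log n)$, and use \eqref{unknown}. Then
\[
 \sup_{r\in I}|\widehat\Phi_n(r)-\Phi(r)|=\mathcal O_{a.s.}(\mathcal R_n).
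\]
Moreover $1/\widehat\tau_n$, $\widehat\beta_n$ and
$(\theta_n(\eta)-\widehat\beta_n)/\widehat\tau_n$ estimate $p$, $\beta$ and
$\kappa$ with errors $\mathcal O_{a.s.}(n^{-d/2}\log n)$.
\end{theorem}

\begin{theorem}\label{t3}
Assume Condition $N(\nu)$ and $|\varphi(\xi)|\le C\jp\xi^{-\nu}$. Fix $s>2\nu$,
$L>0$, $\beta>0$, $p\in(0,1]$ and $\kappa\ge0$. There is $c>0$ such that
\[
 \liminf_{n\to\infty}\ \inf_{\widetilde\Phi_n}\ \sup_{\bX}\
 \P\Big(\sup_{r\in I}|\widetilde\Phi_n(r)-\Phi(r)|\ge c\,\mathcal R_n^\star\Big)
 \ge\frac12 .
\]
The infimum is over all estimators based on $\bY\cap W_n$. The supremum is over
the stationary pairwise interaction processes with activity $\beta$, range at most
$R$ and $0<\Phi\le1$ that satisfy Condition $H(s,L)$.
\end{theorem}

\begin{remark}
Theorem \ref{t1} is uniform over the class in Theorem \ref{t3}, so
$\mathcal R_n^\star$ is the minimax rate there. This covers every $s>0$ when there
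is no displacement. The exponent contains $4\nu$, in place of the $2\nu$ of density
deconvolution, because both points of a pair are displaced. We do not prove
optimality for $s\le2\nu$, nor that Theorem \ref{t2} is uniform in $\Phi$. Gaussian
errors do not satisfy Condition $N(\nu)$.
\end{remark}

\section{Strong consistency}\label{s5}

Conditions $G$, $N(\nu)$ and $K(s)$ hold throughout this section. We write $b=b_n$
and $\varepsilon_n=(\log n/n^d)^{1/2}$, and we take $p_0=p$ if $p$ is known.

\subsection{Conditional means}

Let $\E_z$ denote conditional expectation given the marked points of $\bZ$ outside
$z+B$. For $a$ supported in $B$ and $G$ supported in $B^k$, put
\[
 \overline T_n(a,G;t)=\frac1{N_n}\sum_{z\in\Gamma_n}\E_zS(ta,t^kG;\bZ-z).
\]
This average is random and need not converge. At $t=1$, however, the ratios that
we need are deterministic. Let $\mu=\beta+\kappa/p$ and
\[
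 j_k(\bx)=\sum_{J\subset\{1,\dots,k\}}(\kappa/p)^{k-|J|}\lambda(\bx_J,\emptyset),
 \qquad \bx_J=(x_i)_{i\in J}.
\]
In particular
\begin{equation}\label{j12}
 j_1=\mu,\qquad j_2(x_1,x_2)=\mu^2+\beta^2\big(\Phi(|x_1-x_2|)-1\big).
\end{equation}

\begin{lemma}\label{l1}
For bounded $G$ supported in $B_{2R}^k$,
\[
 \overline T_n(a_0,G;1)=\overline T_n(a_0,1;1)\int Gj_k,\qquad
 \overline T_n(a_0,1;1)\ge e^{-(\bar\beta+\kappa/p)|B|}.
\]
\end{lemma}

\begin{proof}
Sort the tuples according to the set $J$ of indices whose points belong to $\bX$.
The GNZ formula for $\bX$ and the Mecke formula for $\Pi$ give
\[
 \E_zS(a_0,G;\bZ-z)=\int G(\bx-z)\sum_J(\kappa/p)^{k-|J|}
 \E_z\big[\lambda(\bx_J,\bX)\,S(a_0,1;\bZ-z)\big]\dd\bx .
\]
The product $S(a_0,1;\bZ-z)$ vanishes unless $z+B_{3R}$ contains no point of
$\bZ$. In that case $\lambda(\bx_J,\bX)=\lambda(\bx_J,\emptyset)$, which proves the
identity. The product is non-negative, and it equals $1$ when $z+B$ contains no
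point of $\bZ$. The inequality therefore follows from (a).
\end{proof}

\subsection{Rates of uniform convergence of the averages}

\begin{proposition}\label{p1}
Let $a$ be smooth and supported in $B$. Either let $\mathcal G$ consist of one
fixed smooth function supported in $B^k$, $k\ge0$, and put $v=1$; or let
$\mathcal G=\{G_r:r\in I\}$ and put $v=b^{-2\nu-1/2}$. For every $A>0$, with
probability at least $1-Cn^{-A}$,
\[
 \sup_{G\in\mathcal G}\ \sup_{1\le\tau\le1/p_0}
 \big|T_n(a,G;\tau)-\overline T_n(a,G;p\tau)\big|\le Cv\varepsilon_n .
\]
The constant depends on the law of $\bX$ only through $R$ and $\bar\beta$.
\end{proposition}

\subsection{Proof of Proposition \ref{p1}}

Put $v'=1$ in the first case and $v'=b^{-1/2}\log^2(e/b)$ in the second. We may
assume $\epsilon<d$. Then $v'\le Cn^{d/2-\epsilon/3}$ in both cases.

\begin{lemma}\label{l2}
For every integer $M\ge0$ and every $G\in\mathcal G$,
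\[
 \|\jp\by^MDG\|_2\le C_Mv,\qquad \|\jp\by^MDG\|_\infty\le C_Mvv'.
\]
\end{lemma}

\begin{proof}
Only $G=G_r$ needs an argument. Its support lies in a fixed ball and has volume
$\mathcal O(b)$, and $|\partial^\alpha G|\le C_\alpha b^{-1-|\alpha|}$. Each
derivative of $1/(\varphi(\xi_1)\varphi(\xi_2))$ is bounded by
$C\jp\xi^{2\nu}\le Cb^{-2\nu}\jp{b\xi}^{2\nu}$. The formulas of Plancherel and
Leibniz give
\[
 \|\jp\by^MDG\|_2\le Cb^{-2\nu}\sum_{|\alpha|\le M}
 \big\|\jp{b\xi}^{2\nu}\widehat{\bx^\alpha G}\big\|_2\le Cb^{-2\nu-1/2}.
\]

For the second bound take an integer $N>\nu$, and let $k_b$ have Fourier transform
$\varphi(\xi)^{-1}(1+b^2|\xi|^2)^{-N}$ on $\R^d$. On the shell
$\jp\xi\asymp2^j$,
\[
 |\partial^\alpha\widehat k_b|\le C_\alpha2^{j(\nu-|\alpha|)}\min\{1,(2^jb)^{-2N}\}.
\]
Cut $\widehat k_b$ with a smooth dyadic partition of unity and rescale each piece
to unit size. This gives
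\[
 \|\jp x^Mk_b\|_1\le C\sum_{j\ge0}2^{j\nu}\min\{1,(2^jb)^{-2N}\}
 \le Cb^{-\nu}\log(e/b).
\]
Now $DG$ is the convolution of $k_b\otimes k_b$ with
$(1-b^2\Delta_{x_1})^N(1-b^2\Delta_{x_2})^NG$. The latter function is bounded by
$C/b$ and supported in a fixed ball, so the bound follows.
\end{proof}

Fix $G$ and $\tau$, and put $t=p\tau$, $h=\tau Da$, $H=\tau^kDG$ and $M=d+2$. In
Steps 1 and 2 we treat $z=0$. A subscript $z$ will denote the same object built
from $\bZ-z$.

\medskip\noindent\emph{Step 1: an envelope.}
Choose $C_0\ge1$ with $|Da(y)|/p_0\le C_0\jp y^{-d-1}$. For a set $\omega$ of marked
points put $\pi_x=\jp{e_x}^M\jp{y_x}^{-d-1}$ and
\begin{gather*}
 \widetilde S(\omega)=S\big(h,H;\{y_x:x\in\omega,\ \iota_x=1\}\big),\qquad
 \mathcal P(\omega)=\prod_{x\in\omega}(1+C_0\pi_x),\\
 \mathcal E(\omega)=\mathcal P(\omega)^2\sum^{\neq}_{x_1,\dots,x_k\in\omega}
 \jp\by^{M+d+1}|H(\by)|,\qquad\by=(y_{x_1},\dots,y_{x_k}).
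\end{gather*}
Both $\mathcal P$ and $\mathcal E$ increase with $\omega$, and
$|\widetilde S|\le\mathcal E$.

Suppose that $\omega$ is a marked Poisson process on $\R^d$ of intensity
$\bar\beta+\kappa/p$. Every positive integer power of $\pi_x$ is integrable for
$\mathrm dx\,q(\mathrm de)$, so $\mathcal P$ has all moments. Also
$\sum^{\neq}\prod_i\jp{y_{x_i}}^{-d-1}\le k!\,\mathcal P$. Lemma \ref{l2} and the
Cauchy--Schwarz inequality give, for a fixed $M'$,
\begin{equation}\label{env}
 \mathcal E\le Cvv'\mathcal P^3,\qquad
 \mathcal E^2\le k!\,\mathcal P^5\sum^{\neq}\jp\by^{M'}H(\by)^2 .
\end{equation}
Apply the Mecke formula to the last sum. Adding $k$ points multiplies $\mathcal P$
by at most $\prod_i(1+C_0\jp{e_i}^M)$. We integrate first over the positions, using
Lemma \ref{l2}, and then over the errors. We obtain
\begin{equation}\label{mom}
 \|\mathcal E\|_2\le Cv,\qquad \|\mathcal E\|_m\le C_mvv'\quad(m\ge2).
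\end{equation}
By (b), the same bounds hold for $\mathcal E(\bZ\cap O)$ conditionally on the marked
points outside a bounded set $O$.

Next let $\omega'\subset\omega$, and suppose that $\max(|x|,|y_x|)\ge\varrho$ for
all $x\in\omega\setminus\omega'$. Then
\begin{equation}\label{far}
 |\widetilde S(\omega)-\widetilde S(\omega')|\le C\varrho^{-M}\mathcal E(\omega).
\end{equation}
Indeed, such a point satisfies $\varrho\le\jp{e_x}\jp{y_x}$, that is,
$1\le\varrho^{-M}\jp{y_x}^{M+d+1}\pi_x$. Since $\pi_x\le\mathcal P$, the tuples that
contain such a point contribute at most $\varrho^{-M}\mathcal E$. For any other
tuple, the product changes by at most
\[
 \mathcal P\sum_{x\in\omega\setminus\omega'}|h(y_x)|
 \le C\varrho^{-M}\mathcal P\sum_{x\in\omega}\pi_x\le C\varrho^{-M}\mathcal P^2,
\]
because $h$ is a Schwartz function.

\medskip\noindent\emph{Step 2: local centred increments.}
Put
\[
 S^\ell=\widetilde S(\bZ\cap B_{4R\ell})\ \ (\ell\ge1),\qquad
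 S^0=S(ta,t^kG;\bZ),\qquad S^{-1}=\E_0S^0 .
\]
For $\ell\ge1$, each term of $S^\ell$ has the form
\[
 \iota_{x_1}\cdots\iota_{x_k}H(\by)\prod_{x\ne x_1,\dots,x_k}\big(1-\iota_xh(y_x)\big).
\]
Given $\bZ$, the marks are independent. Hence \eqref{dec} and the assumption on the
supports of $a$ and $G$ give
\begin{equation}\label{unb}
 \E[S^\ell\mid\bX,\Pi]=S(ta,t^kG;\bZ\cap B_{4R\ell})=S^0\qquad(\ell\ge1).
\end{equation}
This remains true if we also condition on the marks outside $B_{4R\ell}$.

For $\ell\ge0$ let $\zeta^\ell=S^\ell-S^{\ell-1}$ and $\bar\ell=\max(\ell,1)$. Let
$\mathcal F^\ell$ be generated by the marked points outside $B_{4R\bar\ell}$. Then
\begin{equation}\label{inc}
\begin{gathered}
 \E[\zeta^\ell\mid\mathcal F^\ell]=0,\qquad
 \E[|\zeta^\ell|^2\mid\mathcal F^\ell]\le(C_1v\bar\ell^{-M})^2,\\
 \E[|\zeta^\ell|^m\mid\mathcal F^\ell]\le C_m(vv'\bar\ell^{-M})^m\quad(m\ge2).
\end{gathered}
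\end{equation}
The centring follows from \eqref{unb} and the definition of $S^{-1}$. For
$\ell\ge2$ the moment bounds follow from \eqref{mom} and \eqref{far}. For
$\ell\le1$ they follow from \eqref{mom} and Jensen's inequality, since $S^0$ and
$S^{-1}$ are conditional expectations of $S^1$ given $\sigma$-fields that contain
$\mathcal F^1$. Finally, $\zeta^\ell$ depends only on the marked points in
$B_{5R\bar\ell}$; for $\ell=0$ this uses (a).

\medskip\noindent\emph{Step 3: concentration.}
Split $\Gamma_n$ into at most $\bar\ell^d$ classes modulo $10R\bar\ell\,\Z^d$. If
$z'\ne z$ lie in one class, then $\zeta^\ell_{z'}$ is
$\mathcal F^\ell_z$-measurable. Within a class, the variables
$\zeta_z^\ell/(C_1v\bar\ell^{-M})$ are therefore martingale differences, in any
order, with conditional variances at most $1$.

Truncate them at the level $u_n=(N_n/\log N_n)^{1/2}$. By \eqref{inc} with $m$
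large, the probability that any of them is changed is smaller than any given power
of $1/n$. Truncation moves each conditional mean by at most $1/u_n$, and so moves
their sum by at most $(N_n\log N_n)^{1/2}$.

Freedman's inequality \cite{Fr} states that a martingale starting at $0$, with
increments bounded by $u$ and total conditional variance at most $V$, exceeds $x$
with probability at most $\exp\{-x^2/(2V+2ux)\}$. We apply it with $u=2u_n$,
$V=N_n$ and $x$ a large multiple of $(N_n\log N_n)^{1/2}$. We then take a union
bound over both signs, all classes and all $\ell\le n$. For any $A'$, with
probability at least $1-Cn^{-A'}$,
\begin{equation}\label{conc}
 \Big|\frac1{N_n}\sum_{z\in\Gamma_n}S^n_z-\overline T_n(a,G;t)\Big|
 \le Cv\varepsilon_n\sum_{\ell=0}^n\bar\ell^{\,d-M}\le Cv\varepsilon_n .
\end{equation}

\medskip\noindent\emph{Step 4: edge effects and uniformity.}
By (b) and Markov's inequality, with probability at least $1-Cn^{-A}$ we have
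$\mathcal P(\bZ-z)\le n^{1/3}$ for all $z\in\Gamma_n$. We work on this event.

The points of $\bY\setminus W_n$ are at distance at least $n/2$ from $\Gamma_n$. By
\eqref{env} and \eqref{far}, both $S_z^n$ and the $z$th summand of $T_n$ differ from
$\widetilde S(\bZ-z)$ by at most $Cn^{1-M}vv'\le Cv\varepsilon_n$. So $T_n$ may
replace the first average in \eqref{conc}.

The function $b\,\partial_rG_r$ has the same form as $G_r$, with $-K'$ in place of
$K$, so it satisfies the bounds of Lemma \ref{l2}. Thus on our event $T_n$ is
Lipschitz in $(r,\tau)$ with constant at most $Cn^C$. By (b), so is
$\overline T_n$. It suffices to apply \eqref{conc} on a grid of polynomial size,
with $A'$ large enough. \qed

\subsection{Proof of Theorem \ref{t1}}

Let $\Phi_b(r)=\int K(u)\Phi(r+bu)\dd u$. By \eqref{j12} and polar coordinates,
\[
 \int\eta\,j_1=\mu,\qquad \int G_r\,j_2=\mu^2+\beta^2(\Phi_b(r)-1).
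\]
Apply Proposition \ref{p1} at $\tau=1/p$, together with Lemma \ref{l1}. For large
$n$, with probability at least $1-n^{-A}$, the denominator of $\theta_n$ is bounded
away from $0$ and
\[
 |\theta_n(\eta)-\mu|\le C\varepsilon_n,\qquad
 \sup_{r\in I}\big|\theta_n(G_r)-\mu^2-\beta^2(\Phi_b(r)-1)\big|
 \le Cb^{-2\nu-1/2}\varepsilon_n .
\]
On this event $|\widehat\beta_n-\beta|\le C\varepsilon_n$. Since $\Phi_b$ is
bounded, \eqref{est} gives
$\sup_I|\widehat\Phi_n-\Phi_b|\le Cb^{-2\nu-1/2}\varepsilon_n$. Taylor's formula
gives $\sup_I|\Phi_b-\Phi|\le CLb^s$. The almost sure statement follows from the
Borel--Cantelli lemma. \qed

\section{Unknown detection probability and clutter}\label{s6}

\subsection{Identification of the detection probability}

At the true value $\tau=1/p$, the weight $\prod(1-p\tau a(x))$ empties the ball
$B_R$, so the centre is unaffected by the points outside. At any other value some
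influence passes through the ball. The next lemma shows that finitely many of the
$\Delta_{jl}$ detect it. Define $\overline\Delta_{jl}(t)$ like $\Delta_{jl}(\tau)$,
with $\overline T_n(\cdot,\cdot;t)$ in place of $T_n(\cdot,\cdot;\tau)$.

\begin{lemma}\label{l3}
Under Condition $P$ we have $\overline\Delta_{jl}(1)=0$ for all $j,l$. There are
non-random $J_0$ and $c>0$ such that, almost surely, for all $n$ and all
$t\in[p,p/p_0]$,
\[
 \max_{j,l\le J_0}|\overline\Delta_{jl}(t)|\ge c\,|t-1| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a compact set of laws.}
Let $\mathcal M$ be the set of probability densities $g$, with respect to the
Poisson process of intensity $\beta$ on $B$, that satisfy almost everywhere
\begin{itemize}
\item[(i)] $g\le e^{\beta|B|}$;
\item[(ii)] $g(\omega)\ge\prod_{\{x,x'\}\subset\omega}\Phi(|x-x'|)$ for
$\omega\subset B_{2R}$;
\item[(iii)] $g(\omega\cup\{u\})=g(\omega)\prod_{x\in\omega}\Phi(|u-x|)$ for
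$u\in B_{3R}$.
\end{itemize}
This set is convex, closed and bounded in $L^2$, hence weakly compact. By (a), it
contains the density of $(\bX-z)\cap B$ under $\E_z$: this density is a product of
values of $\Phi$ divided by a constant in $[e^{-\beta|B|},1]$. So $\mathcal M$ also
contains the average $g_n$ of these densities over $z\in\Gamma_n$. If $\E_g$ means
that $\bX\subset B$ has density $g$ and $\Pi$ is independent of it, then
\[
 \overline T_n(a,G;t)=\E_{g_n}S(ta,t^kG;\bX\cup\Pi).
\]

\emph{Step 2: factorization.}
For $g\in\mathcal M$, $a\in\mathcal A$ and $u$ such that $a=1$ on $u+B_R$, put
\[
 V_a=\E_g\prod_{x\in\bX}(1-ta(x)),\qquad
 U_a(u)=\E_g\Big[\Big(1-\prod_{x\in\bX}\Phi(|u-x|)\Big)
 \frac{\prod_{x\in\bX}(1-ta(x))}{1-t}\Big].
\]
The first factor in $U_a(u)$ vanishes unless $\bX$ has a point at which $a=1$. So
the integrand is a polynomial in $t$, and $U_a(u)$ is also defined at $t=1$. Let
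$c_a=\exp(-t(\kappa/p)\int a)$. By (iii) and the Mecke formula,
\begin{align*}
 \E_gS(ta_j,1;\bX\cup\Pi)&=c_{a_j}V_{a_j},\\
 \E_gS(ta_j,t\eta_j;\bX\cup\Pi)&=tc_{a_j}\Big(\mu V_{a_j}
 -\beta(1-t)\int\eta_jU_{a_j}\Big).
\end{align*}
Therefore $\overline\Delta_{jl}(t)=(1-t)\Psi_{jl}(g_n,t)$, where
\[
 \Psi_{jl}(g,t)=t\beta c_{a_j}c_{a_l}
 \Big(V_{a_j}\int\eta_lU_{a_l}-V_{a_l}\int\eta_jU_{a_j}\Big).
\]
The integrands in $V_{a_j}$ and $\int\eta_jU_{a_j}$ are polynomials in $t$ bounded
by $C^{\#\bX}$, so they are continuous in $t$ as elements of $L^2$. Hence each
$\Psi_{jl}$ is continuous on the compact space $\mathcal M\times[p,p/p_0]$. The
lemma follows by compactness once we show that the $\Psi_{jl}$ have no common zero.

\emph{Step 3: there is no common zero.}
Suppose that $(g,t)$ is one. By (i),
\[
 |U_a(u)-U_a(0)|\le C\int\big|\Phi(|u-x|)-\Phi(|x|)\big|\dd x\longrightarrow0
 \qquad(u\to0).
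\]
Letting $i\to\infty$ in the pairs $(a,i^d\eta(i\,\cdot))$ gives
$V_aU_{a'}(0)=V_{a'}U_a(0)$ for all $a,a'\in\mathcal A$. So there is
$(c_1,c_2)\ne(0,0)$ with $c_1V_a=c_2U_a(0)$ for all $a\in\mathcal A$.

Condition on $\omega=\bX\setminus B_R$. By (iii), this relation becomes
\begin{equation}\label{lap}
 \E_g\Big[\frac{c_1\Xi_\omega(t)-c_2\Theta_\omega(t)}{\Xi_\omega(0)}
 \prod_{x\in\omega}(1-ta(x))\Big]=0,
\end{equation}
where
\begin{align*}
 \Xi_\omega(t)&=1+\sum_{k\ge1}\frac{(1-t)^k}{k!}
 \int_{B_R^k}\lambda(\bx,\omega)\dd\bx,\\
 \Theta_\omega(t)&=\sum_{k\ge1}\frac{(1-t)^{k-1}}{k!}
 \int_{B_R^k}\Big(1-\prod_{i=1}^k\Phi(|x_i|)\Big)\lambda(\bx,\omega)\dd\bx .
\end{align*}
The fraction in \eqref{lap} is bounded. Every bounded measurable function on
$B\setminus B_R$ is the almost everywhere limit of a uniformly bounded sequence from
$\mathcal A$. By dominated convergence, \eqref{lap} holds for all such functions
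$a$. Since $t>0$, we may take $1-ta=e^{-f}$ for any measurable $f\ge0$. A finite
signed measure on configurations is determined by its Laplace functional. Hence
\begin{equation}\label{rel}
 c_1\Xi_\omega(t)=c_2\Theta_\omega(t)\qquad\text{almost surely under }g .
\end{equation}

Put
\[
 m(\omega)=\int_{B_R}\lambda(x,\omega)\dd x,\qquad
 m'(\omega)=\int_{B_R}(1-\Phi(|x|))\lambda(x,\omega)\dd x .
\]
Condition $P$ gives $0<m'\le m$. It also gives
$\lambda(\bx,\omega)\le\prod_i\lambda(x_i,\omega)$ and
$1-\prod_i\Phi(|x_i|)\le\sum_i(1-\Phi(|x_i|))$. Consequently
\[
 \Xi_\omega(t)=1+\mathcal O(m),\qquad \Theta_\omega(t)=m'\,(1+\mathcal O(m)).
\]

The variable $m(\omega)$ takes arbitrarily small values with positive probability.
To see this, let $\omega_k$ consist of $k$ independent copies of a uniform point
$U$ of $B_{2R}\setminus B_R$. For $x\in B_R\setminus\{0\}$ we have
$\E\Phi(|x-U|)<1$, so
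\[
 \E m(\omega_k)=\beta\int_{B_R}\big(\E\Phi(|x-U|)\big)^k\dd x\longrightarrow0 .
\]
By (ii), the law of $\omega_k$ is absolutely continuous with respect to that of
$\omega$, which proves the claim.

Letting $m\to0$ in \eqref{rel} gives $c_1=0$. Since $\Theta_\omega(t)\ne0$ for small
$m$, we also get $c_2=0$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

By (b) and the Mecke formula, for each fixed $a$ and $k$, and for $t\in[p,p/p_0]$,
\begin{equation}\label{lip}
 |\overline T_n(a,G;t)|+|\partial_t\overline T_n(a,G;t)|\le C\|G\|_1 ,
\end{equation}
with $\|G\|_1=1$ if $k=0$. Proposition \ref{p1} and the Borel--Cantelli lemma then
give
\[
 \max_{j,l\le J_0}\ \sup_{1\le\tau\le1/p_0}
 |\Delta_{jl}(\tau)-\overline\Delta_{jl}(p\tau)|=\mathcal O_{a.s.}(\varepsilon_n).
\]
Since $\varepsilon_n=o(\delta_n)$, almost surely $1/p\in\mathcal C_{J_0}$ for all
large $n$. For such $n$ we have $J_n\ge J_0$, so
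$\widehat\tau_n\in\mathcal C_{J_0}$. Lemma \ref{l3} yields
\[
 c\,|p\widehat\tau_n-1|\le2\delta_n .
\]

Proposition \ref{p1} is uniform in $\tau$, so it applies at $\widehat\tau_n$.
Together with \eqref{lip} and Lemma \ref{l1}, it shows that
\begin{equation}\label{th}
 \theta_n(G)=\int Gj_k+\mathcal O_{a.s.}(v\varepsilon_n+\delta_n)
\end{equation}
for $G=\eta,G^{(2)},G^{(3)}$, and uniformly in $r\in I$ for $G=G_r$. Here we used
$\|G_r\|_1=\|K\|_1$.

It remains to recover $\beta$. Write $f_{ij}=\Phi(|x_i-x_j|)-1$ and expand
$\prod(1+f_{ij})$, as in the Mayer expansion \cite{Ru}. This gives
\[
 j_3=\mu^3+\mu\beta^2(f_{12}+f_{13}+f_{23})
 +\beta^3(f_{12}f_{13}+f_{12}f_{23}+f_{13}f_{23}+f_{12}f_{13}f_{23}).
\]
On the support of $G^{(3)}$ we have $x_2^{(1)}-x_3^{(1)}>R$, so $f_{23}=0$ there.
With $F=\int w(x)(\Phi(|x|)-1)\dd x$, which is negative, we obtain
\[
 \int G^{(2)}j_2=\mu^2+\beta^2F,\qquad
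 \int G^{(3)}j_3=\mu^3+2\mu\beta^2F+\beta^3F^2 .
\]
By \eqref{th}, the numerator and denominator in \eqref{unknown} equal $\beta^4F^2$
and $\beta^3F^2$ up to $\mathcal O_{a.s.}(\delta_n)$. Hence
$\widehat\beta_n=\beta+\mathcal O_{a.s.}(\delta_n)$, and the statement on $\kappa$
follows from $\kappa=p(\mu-\beta)$.

Finally, $b_n=\mathcal O(1/\log n)$ implies
$\delta_n\le Cb_n^{-1/2}\varepsilon_n$. We insert \eqref{th} in \eqref{est} and
conclude as for Theorem \ref{t1}. \qed

\section{Optimality of the rate}\label{s7}

\subsection{The degraded process under a weak interaction}

The likelihood of $\bY\cap W_n$ is not explicit. We control it through a first
order expansion around the Poisson process. In this subsection
\[
 \lambda(u,\omega)=\beta\prod_{x\in\omega}(1-\phi(u-x)),
\]
where $\phi$ is radial, $0\le\phi\le2\delta\le1/2$, and the support of $\phi$ lies
in $B_R$ and has volume at most $C\ell$, with $\ell\le1$. Constants do not depend on
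$\delta$ or $\ell$.

Put $\rho=\kappa+p\beta$, and write $f^*(y)=\int f(y-e)\,q(\mathrm de)$ for a
function $f$. Define
\[
 M(u)=\sum_{x\in\bX}\phi(u-x),\qquad \lambda(u)=\lambda(u,\bX),\qquad
 \Lambda(y)=\kappa+p\lambda^*(y).
\]
By (b), $\E M(u)^4\le C\delta^4\ell$, and each exponential moment of $M(u)/\delta$
is bounded. We have $M-M^2\le1-\lambda/\beta\le M$ and
$\lambda\ge\beta e^{-2M}$. The inequalities of Minkowski and Jensen then give
\begin{equation}\label{Lam}
\begin{gathered}
 \rho\,e^{-2M^*(y)}\le\Lambda(y)\le\rho,\qquad \rho-\Lambda(y)\le p\beta M^*(y),\\
 \|\Lambda(y)-\rho+p\beta M^*(y)\|_2+\|\Lambda(y)-\rho\|_4^2\le C\delta^2\ell^{1/2}.
\end{gathered}
\end{equation}
For $y\in\bY$, let $\bX^y$ be $\bX$ with the parent of $y$ removed, and let
$\bX^y=\bX$ if $y$ is clutter. The GNZ formula for the marked process gives
\begin{equation}\label{gnzY}
 \E\sum_{y\in\bY}F(y,\bY\setminus\{y\},\bX^y)=\E\int F(y,\bY,\bX)\Lambda(y)\dd y .
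\end{equation}

\begin{lemma}\label{l4}
Let $O$ be a bounded Borel set, and let $0\le g\le2\delta$ with
$\int g\le C\delta\ell$. Put
\[
 Q=\sum_{x\in\bX}g(x)-\beta\int g
 -\frac{p\beta}\rho\Big(\sum_{y\in\bY\cap O}g^*(y)-\rho\int_Og^*\Big).
\]
Then $\|\E[Q\mid\bY\cap O]\|_2\le C\delta^2\ell^{1/2}$, uniformly in $O$.
\end{lemma}

\begin{proof}
Let $F$ be a bounded function of $\bY\cap O$, and let $F^y$ be its value after
adding the point $y\in O$. Put $m=p\,(g\lambda)^*$. The marked GNZ formula and
\eqref{gnzY} give
\begin{align*}
 \E\Big[F\sum_{x\in\bX}g(x)\Big]&=\E\Big[F\int g\lambda\Big]
 +\E\int_O(F^y-F)\,m(y)\dd y,\\
 \E\Big[F\sum_{y\in\bY\cap O}g^*(y)\Big]&=\E\int_OF^yg^*(y)\Lambda(y)\dd y .
\end{align*}
Collect the terms that contain $F^y$ and apply \eqref{gnzY} to them from right to
left. We get $\E[FQ]=\E[F(Q_1+Q_2)]$, where
\begin{gather*}
 Q_1=\int g(\lambda-\beta)-\int_O(m-p\beta g^*),\\
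 Q_2=\sum_{y\in\bY\cap O}\zeta(y,\bX^y),\qquad
 \zeta(y,\bX)=\frac{m(y)}{\Lambda(y)}-\frac{p\beta g^*(y)}\rho .
\end{gather*}
It therefore suffices to bound $\|Q_1\|_2$ and $\|Q_2\|_2$.

Since $\|\lambda(u)-\beta\|_2\le C\delta$, we have
$\|Q_1\|_2\le C\delta\int g\le C\delta^2\ell$. By \eqref{Lam},
\[
 |\zeta(y,\bX)|\le Ce^{2M^*(y)}\big((gM)^*(y)+g^*(y)M^*(y)\big).
\]
Let $\bar\zeta(y)$ be the right side with $M$ replaced by $M+2\delta$. It still
bounds $|\zeta|$ after one point is added to $\bX$. The inequalities of Minkowski
and H\"older give $\|\bar\zeta(y)\|_2\le C\delta g^*(y)$. Apply the GNZ formula to
the diagonal and off-diagonal parts of $Q_2^2$, using $\lambda\le\beta$:
\[
 \E Q_2^2\le\rho\int\|\bar\zeta(y)\|_2^2\dd y
 +\Big(\rho\int\|\bar\zeta(y)\|_2\dd y\Big)^2
 \le C\delta^2\big(\|g^*\|_2^2+\|g^*\|_1^2\big)\le C\delta^4\ell .\qedhere
\]
\end{proof}

We now regard the first coordinate as time; almost surely the points of $\bY$ have
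distinct first coordinates. Let $O_y=\{y'\in W_n:y'^{(1)}<y^{(1)}\}$. By
\eqref{gnzY}, the process $\bY\cap W_n$ has, in its own filtration, the predictable
intensity
\[
 \Lambda^\circ(y)=\E[\Lambda(y)\mid\bY\cap O_y].
\]
For a function $f$ put
$f^\sharp(y)=\iint f(y-e+e')\,q(\mathrm de)\,q(\mathrm de')$, so that
$\widehat{f^\sharp}=|\varphi|^2\widehat f$. Define the linear functional
\[
 \mathcal L_y(f)=p\beta^2\int f+\frac{p^2\beta^2}\rho
 \Big(\sum_{y'\in\bY\cap O_y}f^\sharp(y-y')-\rho\int_{O_y}f^\sharp(y-y')\dd y'\Big).
\]
Take $g(x)=\phi^*(y-x)$ in Lemma \ref{l4}. Then $\sum_{x\in\bX}g(x)=M^*(y)$ and
$g^*(y')=\phi^\sharp(y-y')$. With \eqref{Lam} we obtain
\begin{equation}\label{exp}
 \|\Lambda^\circ(y)-\rho+\mathcal L_y(\phi)\|_2
 +\|\Lambda^\circ(y)-\rho\|_4^2\le C\delta^2\ell^{1/2}.
\end{equation}

\subsection{Proof of Theorem \ref{t3}}

\emph{Step 1: the hypotheses.}
For a small constant $c_0\in(0,1]$, put
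\[
 b=(\log n/n^d)^{1/(2s+4\nu+1)},\qquad \delta=c_0b^s,\qquad
 \ell=b^{1-\epsilon_0},\qquad \epsilon_0=\min(1/2,\,2s-4\nu).
\]
Since $s>2\nu$, we have $\epsilon_0>0$. Also $\delta^2\ell\le b^{4\nu+1}$.

Let $r_0$ be the midpoint of $I$. Take a smooth $0\le\chi\le1$, supported in
$[-2,2]$ and equal to $1$ on $[-1,1]$. Take an integer $N>\nu$ and a smooth $\psi$,
supported in $(-1,1)$, with $|\psi^{(2N)}|\le1/2$ and $\psi^{(2N)}(0)\ne0$. For
$1\le j\le m_n=\lfloor\ell/(4b)\rfloor$ define
\begin{gather*}
 \chi_\ell(x)=\chi\Big(\frac{|x|-r_0}\ell\Big),\qquad
 u_j(x)=\psi\Big(\frac{|x|-r_0}b-2j\Big),\\
 \psi_j=(b^2\Delta)^Nu_j,\qquad \phi_j=\delta(\chi_\ell+\psi_j).
\end{gather*}
The functions $\psi_j$ are radial and have integral $0$. Their supports are
disjoint and lie in $\{\chi_\ell=1\}$. The radial profile of $\psi_j$ is
$\psi^{(2N)}((r-r_0)/b-2j)+\mathcal O(b)$, and its $i$th derivative is
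$\mathcal O(b^{-i})$.

For large $n$ it follows that $0\le\phi_j\le2\delta$, and the previous subsection
applies to $\phi_j$. If $c_0$ is small, the functions $\Phi_j(|x|)=1-\phi_j(x)$
satisfy Condition $H(s,L)$. Moreover
\begin{equation}\label{sep}
 \sup_I|\Phi_j-\Phi_{j'}|\ge c\,\delta=c\,c_0\mathcal R_n^\star\qquad(j\ne j').
\end{equation}
A non-negative pair potential of finite range admits a stationary Gibbs process
\cite{De}. Choose one for each $j$, and let $\P_j$ be the corresponding law of
$\bY\cap W_n$.

\medskip\noindent\emph{Step 2: the effect of displacement.}
Condition $N(\nu)$ and the upper bound on $|\varphi|$ imply that every derivative of
$\varphi$ is $\mathcal O(\jp\xi^{-\nu})$. So every derivative of
$|\varphi(\xi)|^2(b|\xi|)^{2N}$ is bounded by $Cb^{2\nu}\jp{b\xi}^{2N}$. The
Plancherel argument of Lemma \ref{l2}, applied to $u_j$, gives
\[
 \|\psi_j^\sharp\|_1+\|\psi_j^\sharp\|_2\le C\|\jp x^d\psi_j^\sharp\|_2
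 \le Cb^{2\nu+1/2}.
\]
The process $\bY$ is dominated by a Poisson process of intensity $\rho$, and
$\int\psi_j=0$. Hence, under $\P_j$,
\begin{equation}\label{lin}
 \|\mathcal L_y(\psi_j)\|_2\le Cb^{2\nu+1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the divergence.}
Let $\Lambda_0(y)$ be the point of $[\rho/2,2\rho]$ nearest to
$\rho-\mathcal L_y(\delta\chi_\ell)$. It is a function of $\bY\cap O_y$ that does
not depend on $j$. Let $\P_0$ be the law of the point process on $W_n$ with
predictable intensity $\Lambda_0$.

A process with bounded predictable intensity $\Lambda^\circ$ has density
\[
 \prod_{y}\Lambda^\circ(y)\,\exp\int_{W_n}\big(1-\Lambda^\circ(y)\big)\dd y
\]
with respect to the unit rate Poisson process, the product running over its points
\cite[Section 7.3]{DV}. Taking expectations under $\P_j$, we get for the
Kullback--Leibler divergence
\[
 \mathrm{KL}(\P_j\,|\,\P_0)
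 =\E\int_{W_n}\Big(\Lambda^\circ\log\frac{\Lambda^\circ}{\Lambda_0}
 -\Lambda^\circ+\Lambda_0\Big)\dd y
 \le\frac2\rho\int_{W_n}\E(\Lambda^\circ-\Lambda_0)^2\dd y .
\]
The projection on $[\rho/2,2\rho]$ is $1$-Lipschitz, and it moves a number $x$ by at
most $2(x-\rho)^2/\rho$. Therefore
\[
 |\Lambda^\circ-\Lambda_0|\le\frac2\rho(\Lambda^\circ-\rho)^2
 +|\Lambda^\circ-\rho+\mathcal L_y(\phi_j)|+\delta|\mathcal L_y(\psi_j)| .
\]
By \eqref{exp} and \eqref{lin},
\[
 \mathrm{KL}(\P_j\,|\,\P_0)\le Cn^d\big(\delta^4\ell+\delta^2b^{4\nu+1}\big)
 \le Cc_0^2\log n,
\]
where $C$ does not depend on $c_0$.

By Fano's inequality \cite[Chapter 2]{Ts}, every rule for selecting $j$ has average
error probability at least $1-(Cc_0^2\log n+\log2)/\log m_n$. Since
$\log m_n\ge c\log n$, this exceeds $1/2$ when $c_0$ is small and $n$ is large. An
estimator whose error is less than half the separation \eqref{sep} identifies $j$.
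The theorem follows. \qed

\end{document}
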